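\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Central Limit Theorem for the Exponential Mechanism\\ in Hilbert Spaces via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism turns an objective function into a differentially private estimator. Awan, Kenney, Reimherr and Slavkovi\'c gave a Central Limit Theorem for its noise, in Euclidean and in Hilbert spaces. We give one short, elementary proof for both settings. It rests on integration by parts and yields a finite sample bound that does not involve the dimension. The original argument uses a Taylor approximation that does not follow from its stated hypotheses, and we show that the statement is false without it. We therefore assume a weak form of that approximation. In Euclidean space this assumption is also necessary, so our proof covers every case in which the original conclusion is true. In infinite dimensions we prove that it is sufficient, and that pointwise approximation is not.
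\end{abstract}

\section{Introduction}
Statistical inference under \emph{Differential Privacy} (DP) \citep{Dwork2006} requires knowing the distribution of the noise added for privacy. Suppose that an estimate $\hat b$ maximizes an objective $\xi_n$ computed from $n$ records. The \emph{exponential mechanism} of \citet{McSherry2007} releases instead a draw $\tilde b$ whose density, with respect to a base measure $\nu$, is
\begin{equation}\label{eq:mech}
f(b)\propto\exp\{\kappa\,\xi_n(b)\},\qquad \kappa=\frac{\ep}{2\Delta},
\end{equation}
where $\ep$ is the privacy budget and $\Delta$ is the sensitivity of $\xi_n$. The main result of \citet[Theorems 3.2 and 3.3]{Awan2019} is the Central Limit Theorem (CLT)
\begin{equation}\label{eq:clt}
\sqrt n(\tilde b-\hat b)\overset{D}{\to}N\Big(0,\frac{2\Delta}{\ep}\Sigma\Big)
\end{equation}
along a fixed sequence of databases. We refer throughout to the January 2019 version of that paper, whose hypotheses are as follows.
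\begin{enumerate}
\item[(A1)] $-\xi_n/n$ is twice differentiable, with Hessian at least $\alpha I$ everywhere, for some fixed $\alpha>0$.
\item[(A2)] $\hat b\to b^\star$, and $\Sigma_n:=(-\xi_n''(\hat b)/n)^{-1}$ converges in trace norm to a positive definite $\Sigma$.
\item[(A3)] $\Delta$ is finite and does not depend on $n$.
\item[(A4)] In $\RR^d$, $\nu$ has a bounded differentiable density that is positive near $b^\star$. In a Hilbert space, $\nu=N(0,C)$ with $C^{-1}\Sigma$ bounded.
\end{enumerate}
In $\RR^d$, their proof expands the density, controls its normalizing constant by dominated convergence, and applies Scheff\'e's Theorem. In Hilbert space they sketch a second argument, which rescales the base measure, completes a square with unbounded operators, and takes limits of the resulting mean and covariance.

In this paper we obtain both results from one identity: if $Z$ has density proportional to $e^{-W}$, then $\EE[h(Z)\partial_jW(Z)]=\EE[\partial_jh(Z)]$. One choice of test function shows that $Z$ rarely leaves a large ball, and another shows that $Z$ is nearly Gaussian on that ball. The resulting bound depends on the dimension only through $\tr\Sigma$, so it passes to Hilbert space by conditioning. We estimate no normalizing constants, take no limits of operators, and need no compactness criterion or concentration inequality. Strong convexity and second derivatives of the objective are not used.

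One correction to the statement is unavoidable. Both original arguments replace $\xi_n(\hat b+z/\sqrt n)-\xi_n(\hat b)$ by $-\frac12\ip{z}{\Sigma^{-1}z}$. Hypotheses (A1)--(A4) do not justify this step, and \emph{they do not imply \eqref{eq:clt}}. We state what is needed as a Taylor condition (T). It follows from the replacement just described, when that holds uniformly on bounded sets. In $\RR^d$, under (A1)--(A4), it is equivalent to \eqref{eq:clt}.

{\bfseries Related Work: }
\citet{Chen2026} prove a CLT in $\RR^d$ for a differently calibrated exponential mechanism. They follow the density argument of \citet{Awan2019}, and control the Taylor remainder by assuming Lipschitz Hessians. Bernstein--von Mises theorems for convex losses in $\RR^d$ are given by \citet{Miller2021} and \citet{Brunel2026}. In fixed dimension the density argument is itself short once (T) is supplied, but its dominating function has no counterpart in infinite dimensions, and that is where our simplification matters. \citet{Spokoiny2022} obtains dimension free Laplace approximations in the stronger total variation distance, through a longer analysis of local and tail integrals.

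Our comparison with the Gaussian is the standard interpolation form of the method of \citet{Stein1972}; see \citet{Barbour1990}. The idea of comparing measures on a Hilbert space through their scores multiplied by a covariance operator appears in \citet{Huggins2018}. The closest argument is that of \citet{Rosa2026}, who combines Stein's method with a cutoff function to treat scalar functionals of a posterior. There the mass lost to the cutoff is bounded separately, by posterior contraction. The step we add is a projection that bounds this mass in a few lines, from convexity and the same identity.

{\bfseries Organization: }
Section \ref{s:dp} fixes notation and describes the mechanism through its conditional densities. Section \ref{s:exp} proves the CLT. Section \ref{s:taylor}, which the proof does not use, relates (T) to the original hypotheses and gives the counterexamples. We conclude in Section \ref{s:disc}.

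\section{Differential Privacy}\label{s:dp}
A family of laws $\{\mu_X\}$ indexed by databases is \emph{$\ep$-DP} if $\mu_X\le e^\ep\mu_{X'}$ whenever $X$ and $X'$ differ in one record. An objective has \emph{sensitivity} $\Delta$ if such a change alters it by at most $\Delta$, $\nu$-almost everywhere. In that case \eqref{eq:mech} is $\ep$-DP \citep{McSherry2007}. Privacy enters the CLT only through the constant $\kappa$.

Let $\mcH$ be a real separable Hilbert space, possibly $\RR^d$. Let $\Sigma$ be a positive definite trace class operator, with orthonormal eigenbasis $(e_j)$ and eigenvalues $\sigma_j>0$. Write $P_m$ for the orthogonal projection onto $\mcH_m=\mathrm{span}(e_1,\dots,e_m)$, and $\partial_j$ for the derivative along $e_j$. To treat both parts of (A4) together we take $d\nu=g\,d\nu_0$, where $g\ge0$ is bounded and measurable, and $\nu_0$ is one of the following:
\begin{itemize}
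\item the Gaussian measure $N(0,C)$, where $B:=C^{-1}\Sigma$ is a bounded operator on $\mcH$;
\item Lebesgue measure on $\RR^d$, in which case we set $C^{-1}=B=0$.
\end{itemize}
In either case $C^{-1}e_j=Be_j/\sigma_j$ is an element of $\mcH$.

\begin{prop}[Conditional Densities]\label{p:cond}
Let $\tilde b$ have density \eqref{eq:mech} with respect to $\nu_0$. Given $\tilde b-P_m\tilde b=v$, the vector $P_m\tilde b$ has Lebesgue density on $\mcH_m$ proportional to
\begin{equation}\label{eq:cond}
\exp\big\{\kappa[\xi_n(v+x)-\xi_n(v)]-\ip{C^{-1}x}{v+x/2}\big\}.
\end{equation}
\end{prop}
\begin{proof}
Multiplying a measure by $e^{\kappa\xi_n}$ multiplies its conditional densities by the same factor, so it suffices to find those of $\nu_0$. The Lebesgue case is clear. Let $b=v+x\sim N(0,C)$ with $x=P_mb$. For $j,k\le m$ put $M_{jk}=\ip{C^{-1}e_j}{e_k}$ and $a_j=\ip{C^{-1}e_j}{v}$. The vector $Mx+a=(\ip{C^{-1}e_j}{b})_{j\le m}$ has law $N(0,M)$. It is uncorrelated with $v$, and hence independent of $v$. Given $v$, the density of $x$ is therefore proportional to $\exp\{-x^\top Mx/2-a^\top x\}$.
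\end{proof}

We use nothing about the mechanism except \eqref{eq:cond}. As is usual for Gibbs measures \citep{Georgii2011}, we take this as the definition.

\begin{defn}[Exponential Mechanism]\label{d:mech}
A law on $\mcH$ is an \emph{exponential mechanism with base $\nu_0$} if it has the conditional densities \eqref{eq:cond} for every $m$. Multiplying such a law by $g$ and normalizing gives an exponential mechanism with base $\nu$.
\end{defn}

For the objectives considered below this includes \eqref{eq:mech}, because $e^{\kappa\xi_n}$ is $\nu_0$-integrable: it is bounded, and in $\RR^d$ it decays exponentially. The definition also gives a meaning to the penalty $\ip{b}{C^{-1}b}$ used in Example 3.5 of \citet{Awan2019}. That penalty is infinite $\nu_0$-almost surely, so \eqref{eq:mech} is undefined, but its increments $\ip{C^{-1}x}{2v+x}$ along $\mcH_m$ are finite. We always read increments and partial derivatives of unbounded quadratic terms in this expanded form.

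\section{Exponential Mechanism}\label{s:exp}
The potential $W$ of the law $N(0,S)$ satisfies $S\nabla W(z)=z$. We first show that a convex potential which nearly satisfies this equation on a large ball gives a nearly Gaussian law. Let $d_{BL}(Z,G)$ be the supremum of $|\EE\phi(Z)-\EE\phi(G)|$ over $1$-Lipschitz functions $\phi$ with values in $[0,1]$. Convergence in $d_{BL}$ implies convergence in distribution.

\begin{lemma}[Gaussian Approximation]\label{l:main}
Let $Z\in\RR^m$ have density proportional to $e^{-W}$, with $W$ convex and differentiable. Let $G\sim N(0,S)$, where $S=\mathrm{diag}(s_1,\dots,s_m)$ is positive definite. If $R\ge1$ and $\|S\nabla W(z)-z\|\le\delta$ whenever $\|z\|\le R$, then
\[
d_{BL}(Z,G)\le2\delta+\frac{3\tr S}{R}.
\]
\end{lemma}
\begin{proof}
For bounded Lipschitz $F:\RR^m\to\RR^m$, integrating by parts in each coordinate gives
\begin{equation}\label{eq:ibp}
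\EE\ip{S\nabla W(Z)}{F(Z)}=\sum_js_j\,\EE\,\partial_jF_j(Z).
\end{equation}
The integrals converge and the boundary terms vanish, since a log-concave density decays exponentially and is unimodal on every line.

\emph{Step 1: the mass outside the ball.}
Let $y=y(z)$ be the point of the ball $\{\|y\|\le R\}$ that is nearest to $z$ in the norm $\|S^{-1/2}\cdot\|$. Projection onto a convex set is $1$-Lipschitz in that norm, so $\partial_jy_j\le1$. Inside the ball $y=z$. Outside it $\|y\|=R$, and the Lagrange condition reads $z-y=tSy$ with $t>0$. Since $\ip{\nabla W(z)-\nabla W(y)}{z-y}\ge0$ by convexity, in both cases
\[
\ip{S\nabla W(z)}{y}\ge\ip{S\nabla W(y)}{y}\ge\|y\|^2-R\delta.
\]
Taking $F=y$ in \eqref{eq:ibp} gives $\EE\|y(Z)\|^2\le R\delta+\tr S$. Hence the cutoff function
\[
\chi(z)=1-\|y(z)\|^2/R^2=(1-\|z\|^2/R^2)_+
\]
satisfies $\EE[1-\chi(Z)]\le\delta+\tr S/R$.

\emph{Step 2: comparison on the ball.}
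Let $\phi:\RR^m\to[0,1]$ be $1$-Lipschitz. By convolving with a narrow Gaussian, we may assume that $\phi$ is smooth with bounded second derivatives. Take $G$ independent of $Z$, and set
\[
U=Z\cos\theta+G\sin\theta,\qquad \tau=\EE\big[\chi(Z)\tr(S\nabla^2\phi(U))\big].
\]
Below, $\chi$ and $W$ are evaluated at $Z$, and $\phi$ at $U$. Apply \eqref{eq:ibp} to $F=\chi\nabla\phi$, first as a function of $G$ (with its Gaussian potential) and then as a function of $Z$:
\[
\EE\ip{G}{\chi\nabla\phi}=\tau\sin\theta,\qquad
\EE\ip{S\nabla W}{\chi\nabla\phi}=\tau\cos\theta+\EE\ip{S\nabla\chi}{\nabla\phi}.
\]
Eliminating $\tau$, we obtain
\[
\frac{d}{d\theta}\EE[\chi\phi]=\EE\ip{G\cos\theta-Z\sin\theta}{\chi\nabla\phi}
=\sin\theta\;\EE\big\langle\chi\,(S\nabla W-Z)-S\nabla\chi,\ \nabla\phi\big\rangle.
\]
Now $\chi$ vanishes off the ball, $\|\nabla\chi\|\le2/R$ and $\|\nabla\phi\|\le1$. Integrating over $0\le\theta\le\pi/2$ therefore gives
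\[
\big|\EE\big[\chi(Z)(\phi(G)-\phi(Z))\big]\big|\le\delta+2\tr S/R.
\]
By Step 1, removing the factor $\chi(Z)$ changes the left side by at most $\delta+\tr S/R$.
\end{proof}

We now state the CLT. Write $\Sigma\xi_n'=\sum_j\sigma_j(\partial_j\xi_n)e_j$, with infinite norm if the series diverges. Apart from (T), every assumption below is implied by (A1)--(A4).

\begin{thm}[CLT for the Exponential Mechanism]\label{t:main}
Suppose that
\begin{enumerate}
\item $x\mapsto\xi_n(b+x)-\xi_n(b)$ is concave and differentiable on $\mcH_m$, for all $b$, $m$ and $n$;
\item $\xi_n$ has a unique maximizer $\hat b$, with $\hat b\to b^\star$, and $g$ is continuous and positive at $b^\star$;
\item the sensitivity $\Delta$ does not depend on $n$;
\end{enumerate}
and that for every $R>0$,
\begin{equation}
\rho_n(R):=\sup_{\|z\|\le R}\big\|z+n^{-1/2}\,\Sigma\xi_n'(\hat b+z/\sqrt n)\big\|\to0.\tag{T}
\end{equation}
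Then a draw $\tilde b$ from the exponential mechanism with base $\nu$ satisfies
\[
\sqrt n(\tilde b-\hat b)\overset{D}{\to}N\Big(0,\frac{2\Delta}{\ep}\Sigma\Big)
\]
in the norm topology of $\mcH$.
\end{thm}
\begin{proof}
First let $g=1$. Put $Z=\sqrt n(\tilde b-\hat b)$, let $G\sim N(0,\Sigma/\kappa)$, and fix $R\ge1$. By \eqref{eq:cond}, given $Z-P_mZ=w$, the vector $P_mZ$ has density proportional to $e^{-W}$ on $\mcH_m$, where $W$ is convex and differentiable with
\[
\partial_jW(x)=n^{-1/2}\big[-\kappa\,\partial_j\xi_n(b)+\ip{C^{-1}e_j}{b}\big],\qquad b=\hat b+z/\sqrt n,\quad z=w+x.
\]
Let $S$ be the restriction of $\Sigma/\kappa$ to $\mcH_m$. Since $\sigma_jC^{-1}e_j=Be_j$,
\[
S\nabla W(x)-x=P_m\Big[-z-n^{-1/2}\Sigma\xi_n'(b)+\frac{B^*b}{\kappa\sqrt n}\Big].
\]
When $\|w\|\le R$ and $\|x\|\le R$, this has norm at most
\[
\delta_n:=\rho_n(2R)+\frac{\|B\|}{\kappa\sqrt n}\Big(\|\hat b\|+\frac{2R}{\sqrt n}\Big).
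\]
Applying Lemma \ref{l:main} and averaging over $w$, we get
\[
d_{BL}(P_mZ,P_mG)\le2\delta_n+\frac{3\tr\Sigma}{\kappa R}+P(\|Z-P_mZ\|>R).
\]
Let $m$ increase to $\dim\mcH$ with $n$ fixed. Then $P_mZ\to Z$ and $P_mG\to G$ pointwise, so
\begin{equation}\label{eq:bound}
d_{BL}(Z,G)\le2\delta_n+\frac{3\tr\Sigma}{\kappa R}.
\end{equation}
Letting $n\to\infty$ and then $R\to\infty$ proves the claim for $g=1$.

In particular this $\tilde b$ tends to $b^\star$ in probability, so for general $g$ we have $g(\tilde b)\to g(b^\star)>0$ in $L^1$. Under the base $\nu$, the expectation of a bounded continuous function $\phi$ of the rescaled noise is $\EE[\phi(Z)g(\tilde b)]/\EE[g(\tilde b)]$, which therefore also tends to $\EE\phi(G)$.
\end{proof}

The proof explains the hypothesis on $C^{-1}\Sigma$. The base measure appears only through the term $B^*b/(\kappa\sqrt n)$, which is negligible when $B$ is bounded.

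\begin{remark}
Inequality \eqref{eq:bound} holds for each $n$ separately, so it can be applied with $\Sigma_n$ in place of $\Sigma$. Under (A2) we have $N(0,\Sigma_n/\kappa)\to N(0,\Sigma/\kappa)$ weakly. Thus (T) may instead be assumed for $\Sigma_n$, provided that $\|C^{-1}\Sigma_n\|=o(\sqrt n)$ and that Definition \ref{d:mech} and Assumption 1 are read in the eigenbasis of $\Sigma_n$.
\end{remark}

\begin{example}[Penalized Risk]
Let $\nu_0=N(0,C)$ and $-\xi_n(b)/n=\ell_n(b)+\lambda\ip{b}{C^{-1}b}$, where $\lambda>0$ and $\ell_n$ is convex and $C^2$ on $\mcH$. By Proposition \ref{p:cond}, the law with density proportional to $e^{-\kappa n\ell_n}$ with respect to $N(0,C/(1+2\kappa n\lambda))$ satisfies Definition \ref{d:mech}. Suppose that $\hat b\to b^\star$, and that $\ell_n''(b_n)\to H$ in operator norm whenever $b_n\to b^\star$. With $\Sigma=(H+2\lambda C^{-1})^{-1}$, the operator $B=(I-H\Sigma)/(2\lambda)$ is bounded, and
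\[
-n^{-1}\Sigma\xi_n'(b)=b+\Sigma(\ell_n'(b)-Hb).
\]
This vanishes at $\hat b$, so the mean value inequality gives (T):
\[
\rho_n(R)\le R\,\|\Sigma\|\sup_{\|b-\hat b\|\le R/\sqrt n}\|\ell_n''(b)-H\|\to0.
\]
Example 3.5 of \citet{Awan2019} is the case $\ell_n(b)=n^{-1}\sum_i\|X_i-b\|^2$ with $\|X_i\|\le1$, in which $\rho_n=0$. Taking $g$ to be the indicator of the unit ball gives $\Delta=4$. Since $\|\hat b\|\le\|C\|/(\|C\|+\lambda)<1$, Theorem \ref{t:main} applies whenever the sample mean converges.
\end{example}

\section{Exponential Mechanism continued: The Taylor Condition}\label{s:taylor}
In this section we compare (T) with the original statement. The proofs of \citet{Awan2019} discard the remainder $r_n$ in
\begin{equation}\label{eq:taylor}
V_n(z):=\xi_n(\hat b)-\xi_n(\hat b+z/\sqrt n)=\tfrac12\ip{z}{\Sigma^{-1}z}+r_n(z).
\end{equation}
In infinite dimensions, \eqref{eq:taylor} means that the two sides have the same increments along every $\mcH_m$.

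\begin{prop}[Role of the Taylor Condition]\label{p:taylor}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption 1 of Theorem \ref{t:main}, if \eqref{eq:taylor} holds with $r_n\to0$ uniformly on bounded sets, then (T) holds.
\item[(b)] In $\RR^d$, under (A1)--(A4), the limit \eqref{eq:clt} holds if and only if (T) does.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $\eta_n$ be the supremum of $|r_n|$ on the ball of radius $R+\|\Sigma\|$. For $\|z\|\le R$, a unit vector $u\in\mcH_m$ and $0<t\le1$, convexity gives
\[
t\ip{\Sigma V_n'(z)}{u}\le V_n(z+t\Sigma u)-V_n(z)\le t\ip{z}{u}+t^2\|\Sigma\|/2+2\eta_n.
\]
Taking the supremum over $u$, $m$ and $z$, we get $\rho_n(R)\le t\|\Sigma\|/2+2\eta_n/t$. Let $n\to\infty$ and then $t\to0$.

(b) Sufficiency is Theorem \ref{t:main}. Conversely, assume \eqref{eq:clt}, let $g$ be the Lebesgue density of $\nu$, and let $Z_n$ have density $p_n\propto e^{-\kappa V_n}$. By (A1), $\ip{V_n'(z)}{z}\ge\alpha\|z\|^2$. Identity \eqref{eq:ibp} with $S=I$ and $F(z)=z/\max(1,\|z\|)$ then gives
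\[
\kappa\alpha\,\EE\min(\|Z_n\|,\|Z_n\|^2)\le d.
\]
So $(Z_n)$ is tight, and $g(\hat b+Z_n/\sqrt n)\to g(b^\star)>0$ in $L^1$. Reweighting by $g$ therefore does not affect the limit, and $Z_n$ converges in distribution to $N(0,\Sigma/\kappa)$.

If log-concave densities converge in distribution to a density, then they converge to it almost everywhere \citep[Proposition 2]{Cule2010}. If finite convex functions on $\RR^d$ have finite limits on a dense set, then they converge uniformly on bounded sets \citep[Theorem 10.8]{Rockafellar1970}. Apply these facts to $p_n$ and $-\log p_n$. It follows that $\kappa V_n(z)=\log p_n(0)-\log p_n(z)$ tends to $\frac\kappa2\ip{z}{\Sigma^{-1}z}$ uniformly on bounded sets, and (a) gives (T).
\end{proof}

The next two examples satisfy (A1)--(A4) but not \eqref{eq:clt}. In both we take $\ep=2$ and $\Delta=1$, so $\kappa=1$. Their objectives do not involve the data. Adding $\sum_iX_i$ with $X_i\in[0,1]$ makes the sensitivity exactly $1$ and changes nothing else.

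\begin{example}[Non-Gaussian Limit]
On $\RR$, let $\nu=N(0,1)$ and $\xi_n(b)=-nb^2/2-n^2b^4$. Then $-\xi_n''(b)/n=1+12nb^2\ge1$, $\hat b=0$ and $\Sigma_n=\Sigma=1$. However, $\sqrt n\,\tilde b$ has density proportional to $\exp\{-z^2/2-z^4-z^2/(2n)\}$. Its limit has density proportional to $\exp\{-z^2/2-z^4\}$, which is not Gaussian.
\end{example}

In infinite dimensions the conclusion can fail even when the objective is exactly quadratic.

\begin{example}[No Limit]\label{e:second}
On $\ell^2$, let $C=\Sigma=\mathrm{diag}(2^{-j})$, $\hat b=n^{-1/4}e_n$, and
\[
\xi_n(b)=-\frac n2\sum_{j\ge1}a_{nj}(b_j-\hat b_j)^2,\qquad
a_{nj}=\begin{cases}2^j,&j<n,\\ j^2,&j\ge n.\end{cases}
\]
Then $a_{nj}\ge1$, $\hat b\to0$, $C^{-1}\Sigma=I$, and $\Sigma_n=\mathrm{diag}(1/a_{nj})\to\Sigma$ in trace norm. The Hessian is unbounded, as (A2) forces in infinite dimensions. Since $\sum_jj^22^{-j}<\infty$, the objective is finite $\nu$-almost surely, so the density \eqref{eq:mech} is well defined. Under it, the $n$th coordinate of $\tilde b$ is normal with mean $n^{11/4}/(n^3+2^n)$ and variance $1/(n^3+2^n)$. Hence
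\[
\ip{\sqrt n(\tilde b-\hat b)}{e_n}=-n^{1/4}+o_P(1),
\]
and the norm of the rescaled noise diverges. Yet $V_n(z)=\frac12\sum_ja_{nj}z_j^2\to\frac12\ip{z}{\Sigma^{-1}z}$ for every fixed $z$. Thus pointwise convergence in \eqref{eq:taylor} cannot replace (T).
\end{example}

\section{Discussion}\label{s:disc}
We derived the CLT for the exponential mechanism, in Euclidean and Hilbert spaces together, from a single finite dimensional inequality. Under the Taylor condition, this confirms the finding of \citet{Awan2019} that the privacy noise is of order $n^{-1/2}$, the usual order of the estimation error.

In $\RR^d$, condition (T) describes exactly when the original statement is true. We do not claim that it is necessary in infinite dimensions. Example \ref{e:second} shows that any substitute must also control the bias that the base measure creates in distant coordinates. It would be of interest to find a condition that is both necessary and sufficient in that setting.

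\end{document}
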